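# Exact Band Occupancy, Waiting Time, and Asymptotically Optimal Buffering Times for Wireless Full-duplex Systems under Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A full-duplex node can save channel time by holding a packet in the hope that the opposite node will soon have one. Kobayashi, Saruwatari, and Watanabe gave upper and lower bounds on the resulting band occupancy and mean waiting time. We replace the bounds with exact results for two nodes with independent Poisson arrivals and a common deterministic packet length, where a node buffers only if the opposite queue is empty. We determine the stability region and, throughout it, the band occupancy and the waiting time distributions. For fixed (uninterrupted) buffering times, we also find the asymptotics of the least mean waiting time that keeps the occupancy within $\varepsilon$ of the larger traffic intensity, as $\varepsilon\to0$. It is asymptotic to $1/(4\varepsilon)$ packet lengths under symmetrical traffic and to an explicit multiple of $\ln(1/\varepsilon)$ under asymmetrical traffic. In the latter case, the best buffering time at the busier node tends to its stability limit rather than to zero.

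## I. Introduction

Full-duplex radios can carry an up-link packet and a down-link packet in the channel time of one packet. If the two transmissions must start together, this saving requires both nodes to hold a packet at the same moment. A buffering time makes this more likely, at the price of delay.

Kobayashi, Saruwatari, and Watanabe [1] studied this trade-off under Poisson traffic. Their Theorems 1 and 2 give bounds on the band occupancy, and their Theorems 3 and 4 give bounds on the mean waiting time. They observed instability in simulations with asymmetrical traffic and suggested that the busier node should not buffer. We know of no sharper analysis of this system.

Without buffering, the system is the queue with paired services, which Blanc [2] solved for general service times. The boundary value method for two queues goes back to Fayolle and Iasnogorodski [3] and Cohen and Boxma [4]. We use the parametrization of the kernel by busy periods from [4] and from Boxma and Ivanovs [5]. Here it leads to an equation of the type satisfied by oscillating random walks [6], [7]. Hsu *et al.* [8] considered a related waiting decision at a network coding relay and proved that queue-length thresholds are optimal there. Deliberate idling is also known to reduce delay in some polling systems [9].

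Our contributions are as follows.

- We give a necessary and sufficient condition for stability (Theorem 1).
- For all stable parameters, we obtain the band occupancy (Theorem 2) and the transform and mean of the waiting time (Theorem 3). The formulas involve contour integrals of explicit functions and cover both fixed and interruptible buffering. We also show that the lower bound in [1, Theorem 2] can fail for long fixed buffering times.
- For fixed buffering times, we optimize both buffering times in the limit where the occupancy approaches the larger traffic intensity (Theorems 4 and 5). Under asymmetrical traffic, if the quieter node buffers long enough, then adding a stable buffering time at the busier node lowers the occupancy and both mean waiting times.

Section II describes the model. Sections III and IV treat the band occupancy and the waiting time. Section V evaluates and optimizes the buffering times, and Section VI concludes.

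## II. System Model

The access point and the user terminal are nodes 1 and 2, in either order. When $i$ denotes one node, $j$ denotes the other. Packets have length 1 and arrive in independent Poisson streams of rates $\lambda_i\in(0,1)$. Each node sends its packets in order of arrival. We write $\mu_i=1-\lambda_i$ and $\Lambda=\lambda_1+\lambda_2$.

A *decision epoch* is the end of a transmission or an arrival to an empty system. At such an epoch, the system acts as follows.

1) If both queues are nonempty, one packet from each is sent at once in full duplex.
2) If only node $i$ has packets, it buffers for a time $T_i$ and then sends one packet. Node $j$ sends simultaneously if it has received a packet by then.
3) If both queues are empty, the system waits for an arrival.

Thus buffering applies only when there is no partner packet, as in the proofs of [1]. Let $Y_j$ be the time from the start of buffering to the next arrival at node $j$. We allow
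$$T_i=\min(\tau_i,\;Y_j+\sigma_i),\qquad 0\le\tau_i<\infty,\quad 0\le\sigma_i\le\infty .$$
The case $\sigma_1=\sigma_2=\infty$, in which $T_i=\tau_i$, is called *fixed buffering*. It is the version analyzed in [1, Lemma 8]. If $\sigma_i=0$, a partner packet interrupts the buffering. If $\sigma_i=\tau_j$, the first of the two nodes' timers to expire starts the transmission.

Let $a_i$ and $b_i$ count the arrivals at nodes $i$ and $j$, respectively, during $(0,T_i]$. Define
$$t_i=\mathrm E[T_i],\qquad q_i=\mathrm P(b_i=0)=e^{-\lambda_j\tau_i},\qquad d_i=\frac{q_i\mu_i-(\lambda_i-\lambda_j)t_i}{\mu_1\mu_2}.$$
Wald's identity gives $\mathrm E[a_i]=\lambda_it_i$ and $\mathrm E[b_i\vee1]=\lambda_jt_i+q_i$, where $\vee$ denotes the maximum.

The queue lengths at decision epochs form a Markov chain. Let $A_1,A_2$ be the independent Poisson numbers of arrivals during a transmission. For $k,l\ge1$, the transitions are
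$$\begin{aligned}
(k,l)&\to(k-1+A_1,\;l-1+A_2),\\
(k,0)&\to(k+a_1-1+A_1,\;(b_1\vee1)-1+A_2),
\end{aligned}\tag{1}$$
and symmetrically from $(0,l)$. The state $(0,0)$ moves to $(1,0)$ or $(0,1)$ with probabilities $\lambda_1/\Lambda$ and $\lambda_2/\Lambda$.

The chain is irreducible, and we call the system *stable* if it is positive recurrent. A stable system regenerates whenever it empties, with finite mean cycle length. The following long-run quantities then exist.

- $\beta$ is the band occupancy, that is, the fraction of time spent transmitting.
- $P_0$ is the fraction of time during which the system is empty.
- $r(k,l)$ is the number of decision epochs in state $(k,l)$ per unit time.
- $W_i$ is the stationary time from the arrival of a packet at node $i$ to the end of its transmission.

Finally, put
$$F_1(x)=\sum_{k\ge1}r(k,0)x^k,\quad F_2(y)=\sum_{l\ge1}r(0,l)y^l,\quad n_i=F_i(1),\quad m_i=F_i'(1).$$
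Here $n_i$ is the rate of buffering periods at node $i$, counting those of length zero.

## III. Band Occupancy

We first derive rate balances and the stability condition. We then reduce the stationary equations to an equation on the unit circle and solve it in Theorem 2.

**Lemma 1 (Rate Balance):** *In a stable system, for $i=1,2$,*
$$\beta=\lambda_j+n_iq_i,\qquad P_0+\beta+n_1t_1+n_2t_2=1,\qquad n_i\ge\lambda_iP_0>0.\tag{2}$$

*Proof:* Transmissions occur at rate $\beta$. Those that carry a packet of node $j$ occur at rate $\lambda_j$. The others are exactly those that follow a buffering period of node $i$ with $b_i=0$. The second identity divides time into empty, transmitting, and buffering periods. For the last inequality, every arrival at node $i$ to an empty system starts a buffering period. ■

In particular, $\beta>\max(\lambda_1,\lambda_2)$.

**Theorem 1 (Stability Region):** *The system is stable if and only if $d_1>0$ and $d_2>0$. For fixed buffering and $\lambda_1\ge\lambda_2$, this condition is*
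$$(\lambda_1-\lambda_2)\,\tau_1e^{\lambda_2\tau_1}<1-\lambda_1,$$
*with no restriction on $\tau_2$.*

*Proof:* In a stable system, (2) gives $\mu_i>1-\beta\ge n_it_i$ and $n_iq_i>\lambda_i-\lambda_j$. Hence $q_i\mu_i>n_iq_it_i\ge(\lambda_i-\lambda_j)t_i$, so $d_i>0$.

Conversely, suppose that $d_1,d_2>0$, and put $U=k/\mu_1$ and $V=l/\mu_2$. By (1), both $U$ and $V$ have mean increment $-1$ when $k,l\ge1$. The mean increment of $U-V$ is $-d_1$ at $(k,0)$ and $d_2$ at $(0,l)$. All increments have bounded second moments.

Consider $C(U-V)^2+(U+V)^2$ for a constant $C>0$. Its drift is $-4(U+V)+O(1)$ when $k,l\ge1$. At $(k,0)$ it is $2(C'-Cd_1)U+O(1)$, where the mean increment $C'$ of $U+V$ depends on neither $k$ nor $C$. The other axis is symmetrical. For large $C$, the drift is therefore at most $-1$ outside a finite set and finite on that set. Foster's criterion gives positive recurrence. ■

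From now on, the system is stable. Let $\Theta_i$ be the number of packets in a busy period of an M/D/1 queue with load $\lambda_i$. It has the Borel distribution, with generating function
$$B_i(z)=\sum_{n\ge1}p_i(n)z^n,\qquad p_i(n)=\frac{e^{-\lambda_in}(\lambda_in)^{n-1}}{n!}.$$
We use the following classical facts [10]:
$$B_i(z)=ze^{\lambda_i(B_i(z)-1)},\qquad \mathrm E[\Theta_i]=\frac1{\mu_i},\qquad \mathrm{Var}(\Theta_i)=\frac{\lambda_i}{\mu_i^3},\tag{3}$$
and the $k$-fold convolution is $p_i^{*k}(n)=\frac kn e^{-\lambda_in}(\lambda_in)^{n-k}/(n-k)!$ for $n\ge k$. These expressions give
$$\frac{p_i(n+1)}{p_i(n)}\le\alpha_i:=\lambda_ie^{1-\lambda_i}<1,\qquad p_i^{*k}(n)\le k\lambda_i^{1-k}p_i(n).\tag{4}$$
In particular, $B_i$ is analytic in a disc of radius greater than 1.

Let $\xi_i$ be a sum of $a_i$ copies of $\Theta_i$ minus a sum of $b_i\vee1$ copies of $\Theta_j$. The copies are independent of each other and of $(a_i,b_i)$. Then $\mathrm E[\xi_i]=-d_i$. Define
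$$\begin{aligned}
\phi_i(z)&=\mathrm E[z^{\xi_i}]=\mathrm E\big[B_i(z)^{a_i}B_j(1/z)^{b_i\vee1}\big],\\
\psi_i(z)&=\lambda_i\{1-B_i(z)\}+\lambda_j\{1-B_j(1/z)\}.
\end{aligned}$$
Both functions are analytic near the unit circle, because $a_i$ and $b_i$ are bounded by Poisson variables. For fixed buffering,
$$\phi_i(z)=e^{-\tau_i\psi_i(z)}-q_i\,e^{\lambda_i\tau_i(B_i(z)-1)}\{1-B_j(1/z)\}.\tag{5}$$
The unknown functions are
$$f_i(z):=F_i(B_i(z))=\sum_{k\ge1}w_i(k)z^k .$$
Their coefficients are nonnegative, with $f_i(1)=n_i$ and $f_i'(1)=m_i/\mu_i$.

**Lemma 2 (Boundary Equation):** *For $|z|=1$,*
$$f_i(z)\{1-\phi_i(z)\}+f_j(1/z)\{1-\phi_j(1/z)\}=-P_0\psi_i(z).\tag{6}$$

*Proof:* Let $I=\sum_{k,l\ge1}r(k,l)x^ky^l$. Since $r(0,0)=\Lambda P_0$, the stationary equations of (1) give, for $0<|x|,|y|\le1$,
$$\begin{aligned}
I+F_1(x)+F_2(y)+\Lambda P_0={}&\frac{e^{\lambda_1(x-1)+\lambda_2(y-1)}}{xy}\Big\{I+F_1(x)\mathrm E[x^{a_1}y^{b_1\vee1}]+F_2(y)\mathrm E[y^{a_2}x^{b_2\vee1}]\Big\}\\
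&+P_0(\lambda_1x+\lambda_2y).
\end{aligned}$$
Substitute $x=B_1(z)$ and $y=B_2(1/z)$. By (3), the factor before the braces equals 1, so $I$ cancels. This proves (6) for $i=1$. Replacing $z$ by $1/z$ proves it for $i=2$. ■

**Lemma 3 (Existence of the Logarithm):** *The function*
$$K_i(z)=\frac{1-\phi_i(z)}{1-1/z}$$
*and its principal logarithm are analytic in an annulus containing the unit circle.*

*Proof:* The singularity at $z=1$ is removable, and $K_i(1)=d_i>0$. For $|z|=1$ and $z\ne1$,
$$\mathrm{Re}\{1-\phi_i(z)\}\ge \mathrm P(\xi_i=-1)(1-\mathrm{Re}\,z)>0,$$
and $\mathrm{Re}(1-1/z)>0$. A quotient of two numbers with positive real parts is not in $(-\infty,0]$. Thus $K_i$ avoids $(-\infty,0]$ on the circle and, by compactness, near it. ■

For a function $G$ analytic near the unit circle, let $[G]_+$ be the part of its Laurent series with nonnegative powers, and let $[G]_-=G-[G]_+$. Equivalently, for $\varrho>1$ close to 1,
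$$[G]_+(z)=\frac1{2\pi\mathrm i}\oint_{|\omega|=\varrho}\frac{G(\omega)}{\omega-z}\,d\omega\qquad(|z|<\varrho).$$
The following functions depend only on the model parameters:
$$\begin{aligned}
L_i(z)&=\log K_i(z)-\log K_j(1/z),\\
R_i(z)&=\frac{\psi_i(z)\,e^{-[L_i]_-(z)}}{(1-z)K_j(1/z)},\\
\Phi_i(z)&=z\,e^{-[L_i]_+(z)}\,[R_i]_+(z).
\end{aligned}\tag{7}$$
The singularity of $R_i$ at 1 is removable because $\psi_i(1)=0$.

**Theorem 2 (Exact Band Occupancy):** *Let $u_i=\Phi_i(1)$. In every stable system, $f_i=P_0\Phi_i$, $n_i=P_0u_i$, and*
$$P_0=\frac{1-\lambda_2}{1+(q_1+t_1)u_1+t_2u_2},\qquad
\beta=\lambda_2+\frac{(1-\lambda_2)\,q_1u_1}{1+(q_1+t_1)u_1+t_2u_2}.\tag{8}$$

*Proof:* Dividing (6) by $(z-1)K_j(1/z)e^{[L_i]_-(z)}$ gives
$$\frac{f_i(z)}z\,e^{[L_i]_+(z)}-f_j(1/z)\,e^{-[L_i]_-(z)}=P_0R_i(z).$$
By continuity, this also holds at $z=1$. Each term has an absolutely convergent Fourier series on the circle. Since $f_i(0)=f_j(0)=0$, the first term contains only nonnegative powers of $z$, and the second contains only negative powers. The first term therefore equals $P_0[R_i]_+$, which means that $f_i=P_0\Phi_i$. Substituting $n_i=P_0u_i$ in (2) gives (8). ■

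Since $\Phi_i$ is analytic beyond the unit disc, the coefficients $w_i(k)$ decay geometrically. All moments below are therefore finite. The next identities allow us to estimate the solution without evaluating the integrals. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Lemma 4 (Coefficient and Moment Identities):** *For $k\ge1$, let*
$$g_i(k)=\lambda_iP_0\,p_i(k)+\sum_{l\ge1}w_j(l)\,\mathrm P(\xi_j=-l-k).$$
*Then*
$$w_i(k)=g_i(k)+\sum_{l\ge1}w_i(l)\,\mathrm P(l+\xi_i=k),\tag{9}$$
$$\Lambda P_0=\sum_{i=1}^2\sum_{l\ge1}w_i(l)\,\mathrm P(\xi_i=-l),\tag{10}$$
$$n_id_i=\sum_{k\ge1}k\,g_i(k)+\sum_{l\ge1}w_i(l)\,\mathrm E[(l+\xi_i)^-],\tag{11}$$
$$\sum_{i=1}^2\frac{2d_im_i}{\mu_i}=\sum_{i=1}^2\Big(n_i\mathrm E[\xi_i^2]+\frac{\lambda_iP_0}{\mu_i^3}\Big).\tag{12}$$

*Proof:* Equations (9) and (10) compare the coefficients of $z^k$ and $z^0$ in (6). To obtain (11), multiply (9) by $k$, sum, and use $\mathrm E[(l+\xi_i)^+]=l-d_i+\mathrm E[(l+\xi_i)^-]$. Equation (6) extends analytically to an annulus. Putting $z=e^s$ and comparing the coefficients of $s^2$ gives (12), since $\mathrm E[\Theta_i^2]=\mu_i^{-3}$. ■

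**Corollary 1 (Elementary Expressions):** *Let $c_i=t_i/q_i$ and $\kappa_i=\mu_id_i/(\lambda_iq_i)$. In a stable system, for $i=1,2$,*
$$\frac{1+c_1\lambda_2+c_2\lambda_1+\kappa_i\lambda_j}{1+c_1+c_2+\kappa_i}\le\beta<\frac{1+c_1\lambda_2+c_2\lambda_1}{1+c_1+c_2}.\tag{13}$$
*If $\tau_1=\tau_2=0$, which is the paired-service case of [2], then $\beta=(\lambda_1+\lambda_2)/(1+\lambda_1\lambda_2)$.*

*Proof:* By (2), $1=P_0+\beta+c_1(\beta-\lambda_2)+c_2(\beta-\lambda_1)$. By (11), $n_id_i\ge\lambda_iP_0/\mu_i$, so $0<P_0\le\kappa_i(\beta-\lambda_j)$. Together these give (13).

Now let $\tau_1=\tau_2=0$ and $J_i(z)=(1-B_i(z))/(1-z)$. The argument of Lemma 3 shows that $\log J_i$ is analytic on the closed unit disc, and it vanishes at 0. Since $K_i(z)=J_j(1/z)$,
$$[L_i]_+=-\log J_i(z),\qquad R_i=\frac{\lambda_i}{J_j(1/z)}-\frac{\lambda_j}{zJ_i(z)},\qquad [R_i]_+=\lambda_i-\frac{\lambda_j}z\Big(\frac1{J_i(z)}-1\Big).$$
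With $J_i(1)=1/\mu_i$, we obtain $u_i=\lambda_i(1+\lambda_j)/\mu_i$. The claim follows from (8). ■

*Remark 1:* Take fixed buffering with $\lambda_1\ge\lambda_2$, $\tau_1=0$, and $\tau_2>0$. The lower bound in [1, Theorem 2] then reads $\beta>\lambda_1+\lambda_2\mu_1q_2$. However, (2) gives $n_2\tau_2<\mu_1$, so $\beta<\lambda_1+\mu_1q_2/\tau_2$. That lower bound therefore fails whenever $\tau_2\ge1/\lambda_2$.

## IV. Mean Waiting Time

The functions in Theorem 2 also determine the distribution of the waiting time.

**Theorem 3 (Exact Waiting Time):** *In a stable system, let $0<s\le\lambda_i$ and $x=1-s/\lambda_i$. Then*
$$\mathrm E[e^{-s(W_i-1)}]=\frac{sP_0+(\beta-\lambda_i)(1-e^{-s})+n_j(1-\mathrm E[x^{b_j}])+P_0\Phi_i(xe^s)(1-\mathrm E[e^{-sT_i}])}{s-\lambda_i(1-e^{-s})}.\tag{14}$$
*With $m_i=\mu_iP_0\Phi_i'(1)$, the mean is*
$$\mathrm E[W_i]=1+\frac1{2\mu_i}\Big(\beta+n_i\mathrm E[T_i^2]+\frac{n_j\mathrm E[b_j(b_j-1)]}{\lambda_i^2}+\frac{2t_im_i}{\lambda_i}\Big).\tag{15}$$
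*For fixed buffering, this becomes*
$$\mathrm E[W_i]=1+\frac{\beta+n_1\tau_1^2+n_2\tau_2^2}{2\mu_i}+\frac{\tau_im_i}{\lambda_i\mu_i}.\tag{16}$$

*Proof:* Let $X(t)$ count the packets at node $i$ whose transmission has not started, and let $\Pi(x)$ be the time average of $x^{X(t)}$. Poisson arrivals see time averages [11]. Moreover, $X$ moves by unit steps, if a packet sent immediately is counted as an up step followed by a down step. Hence $\Pi$ is also the generating function of the number of packets left behind when a transmission of node $i$ starts.

The start time of a given packet does not depend on later arrivals at node $i$. Indeed, queue $i$ is nonempty while that packet waits, and $T_i$ depends only on arrivals at node $j$. A running period $T_j$ depends only on the first arrival at node $i$, which is the given packet or an earlier one. The packets left behind are thus Poisson arrivals over an independent time $W_i-1$. As in the distributional form of Little's law [12], we get $\Pi(x)=\mathrm E[e^{-s(W_i-1)}]$.

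Next, divide time into five classes: empty periods, transmissions involving node $i$, transmissions by node $j$ alone, buffering at node $i$, and buffering at node $j$. The third and fifth classes begin with $X=0$. Adding the five contributions gives
$$\begin{aligned}
s\Pi(x)={}&sP_0+\lambda_i\Pi(x)(1-e^{-s})+(\beta-\lambda_i)(1-e^{-s})\\
&+F_i(x)(1-\mathrm E[e^{-sT_i}])+n_j(1-\mathrm E[x^{b_j}]).
\end{aligned}$$
For the last term, we stopped the martingale $x^{N(t)}+s\int_0^tx^{N(u)}du$ at the bounded time $T_j$, where $N$ counts arrivals at node $i$. By (3), $B_i(xe^s)=x$, so $F_i(x)=P_0\Phi_i(xe^s)$. This proves (14).

As $s\downarrow0$, we have $F_i(x)=n_i-m_is/\lambda_i+O(s^2)$. By (2), the numerator of (14) is then
$$\mu_is-\frac{s^2}2\Big(\beta-\lambda_i+\frac{n_j\mathrm E[b_j(b_j-1)]}{\lambda_i^2}+n_i\mathrm E[T_i^2]+\frac{2t_im_i}{\lambda_i}\Big)+O(s^3).$$
The denominator is $\mu_is+\lambda_is^2/2+O(s^3)$, and (15) follows. For fixed buffering, $b_j$ is Poisson with mean $\lambda_i\tau_j$, which gives (16). ■

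**Corollary 2 (Mean Waiting Time under Symmetrical Traffic):** *For fixed buffering with $\lambda_1=\lambda_2=\lambda$ and $\tau_1=\tau_2=\tau$,*
$$\mathrm E[W_i]=1+\frac{\beta\,(\lambda+\tau e^{\lambda\tau})}{2\lambda(1-\lambda)},\tag{17}$$
$$\frac{1-\lambda}{1+2\tau e^{\lambda\tau}+1/\lambda}\le\beta-\lambda<\frac{1-\lambda}{1+2\tau e^{\lambda\tau}}.\tag{18}$$

*Proof:* Write $\mu=1-\lambda$. With equal rates, $d_i=q_i/\mu$, so (18) is (13). Also, $a_i$ and $b_i$ are independent Poisson variables with mean $\lambda\tau_i$. Conditioning on them gives
$$\mathrm E[\xi_i^2]=\frac{\lambda\,\mathrm E[a_i+(b_i\vee1)]}{\mu^3}+\frac{\mathrm E[(a_i-(b_i\vee1))^2]}{\mu^2}=\frac{2\lambda\tau_i+q_i-2\lambda\mu q_i\tau_i}{\mu^3}.\tag{19}$$
For equal buffering times we may drop the indices. By (2), $nq=\beta-\lambda$ and $2n\tau+P_0=1-\beta$. Hence (12) becomes
$$2\mu qm=\lambda(1-\beta)+(\beta-\lambda)-2\lambda\mu nq\tau=\mu(\beta-2\lambda nq\tau).$$
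Substituting this in (16) proves (17). ■

*Remark 2:* By (17), the mean waiting time grows like $\tau e^{\lambda\tau}$. The expression in [1, Lemma 8] is $O(\tau)$ in this case, because each node buffers for less than a fraction $(1-\lambda)/2$ of the time. It is therefore not exact. Its derivation assigns the same mean buffering overhead to every queued packet, whereas the overhead is correlated with the queue length. In (16), $m_i$ accounts for this correlation.

## V. Performance Evaluation

This section concerns fixed buffering. After a comparison with the values reported in [1], we optimize the two buffering times. Define the excess occupancy and the overall mean waiting time by
$$\Delta=\beta-\max(\lambda_1,\lambda_2),\qquad \overline W=\frac{\lambda_1\mathrm E[W_1]+\lambda_2\mathrm E[W_2]}{\Lambda}.$$
A pair $(\tau_1,\tau_2)$ is *feasible* for $\varepsilon$ if it is stable and $\Delta\le\varepsilon$. Let $W^*(\varepsilon)$ be the infimum of $\overline W$ over feasible pairs, and put $M=\ln(1/\varepsilon)$. The arrival rates are held fixed, and all implied constants depend only on them.

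### *A. Comparison with Reported Values*

For $\lambda_1=\lambda_2=0.5$ without buffering, Corollaries 1 and 2 give $\beta=0.8$ and $\mathrm E[W_i]=1.8$. Section V-A of [1] reports an occupancy reduction of about 20% and a mean waiting time below 2.

For $\tau_1=\tau_2=1$, (17) and (18) place the mean waiting time in $[2.94,3.18]$ at $\lambda=0.4$ and in $[5.82,5.91]$ at $\lambda=0.7$. Section V-C of [1] reports that the values 3 and 6 are reached at approximately these rates.

### *B. Optimal Buffering Time under Symmetrical Traffic*

**Theorem 4 (Optimal Trade-off under Symmetrical Traffic):** *For fixed buffering and $\lambda_1=\lambda_2$, we have $W^*(\varepsilon)\sim1/(4\varepsilon)$ as $\varepsilon\to0$. Equal buffering times attain this asymptotically.*

*Proof:* Write $\lambda=\lambda_i$ and $\mu=1-\lambda$. Choose $\tau_1=\tau_2=\tau$ with $\mu/(1+2\tau e^{\lambda\tau})=\varepsilon$. This pair is feasible by (18), and (17) gives $\overline W\sim1/(4\varepsilon)$.

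For the lower bound, take any feasible pair and put $h_i=n_i\tau_i\le1$. We have $n_i=\Delta e^{\lambda\tau_i}$. Hence $n_i\le\sqrt\varepsilon$ if $\tau_i\le M/(2\lambda)$, and $n_i\le2\lambda/M$ otherwise. Thus $n_i=o(1)$ uniformly over feasible pairs. By (2), $P_0=o(1)$ and $h_1+h_2=\mu-o(1)$.

Multiply (9) by $k^2$, sum, and drop the terms $g_i(k)\ge0$. This gives
$$\frac{2d_im_i}\mu\ge n_i\mathrm E[\xi_i^2]-\sum_lw_i(l)\,\mathrm E\big[((l+\xi_i)^-)^2\big].$$
By the Cauchy–Schwarz inequality, (11), and $(l+\xi_i)^-\le|\xi_i|$, the last sum is at most $(n_id_i)^{1/2}(n_i\mathrm E|\xi_i|^3)^{1/2}$. This is $O(n_i)$, since $d_i=e^{-\lambda\tau_i}/\mu$ and $\mathrm E|\xi_i|^3=O(1+\tau_i^3)$.

Equation (19), which does not require equal buffering times, now gives $q_im_i\ge\lambda h_i/\mu-o(1)$. Since $\tau_im_i=h_iq_im_i/\Delta$, it follows from (16) that
$$\overline W\ge\frac{\tau_1m_1+\tau_2m_2}{2\lambda\mu}\ge\frac{h_1^2+h_2^2-o(1)}{2\mu^2\Delta}\ge\frac{1-o(1)}{4\varepsilon}.$$
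■

### *C. Optimal Buffering Time under Asymmetrical Traffic*

Let $\gamma=\lambda_1-\lambda_2>0$, and let $\tau^*$ solve $\gamma\tau^*e^{\lambda_2\tau^*}=\mu_1$. By Theorem 1, the system is stable exactly when $\tau_1<\tau^*$. We measure the distance from this limit by
$$\theta=1-\frac{\gamma\,\tau_1e^{\lambda_2\tau_1}}{\mu_1}.$$
As $\tau_1$ increases from 0 to $\tau^*$, $\theta$ decreases from 1 to 0. Also, $d_1=q_1\theta/\mu_2$. We need the positive constant
$$v=\frac{\mu_1\mu_2}{2\lambda_1}\,\frac{\mathrm E[\xi_1^2]}{q_1}\bigg|_{\tau_1=\tau^*},$$
which depends only on the arrival rates and can be read off from (5).

**Lemma 5 (Backlog at the Quieter Node):** *Uniformly for $0\le\tau_1<\tau^*$ and $\tau_2\ge0$, we have $m_2=O(P_0)$.*

*Proof:* The proof is given in Appendix A. ■

**Lemma 6 (Uniform Estimates):** *Uniformly for $0\le\tau_1<\tau^*$ and $\tau_2\ge0$,*
$$\Delta=\frac{\mu_1\theta\,e^{-\lambda_1\tau_2}}{\tau_2+\chi},\qquad\text{where } e^{-\lambda_1\tau_2}\le\chi=O(1),\tag{20}$$
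$$\mathrm E[W_1]=\frac{\gamma+\theta\lambda_2\mu_1}{2\lambda_1\mu_2}\,\tau_2+\frac v\theta+O(1),\qquad \mathrm E[W_2]=\frac{\theta\mu_1}{2\mu_2}\,\tau_2+O(1).\tag{21}$$

*Proof:* We have $\Delta=n_2q_2$, $n_1=(\gamma+\Delta)/q_1$, and $c_1=\tau_1/q_1=\mu_1(1-\theta)/\gamma$. The time balance in (2) becomes
$$\mu_1\theta=n_2(\tau_2+\chi),\qquad \chi=P_0/n_2+(1+c_1)q_2 .$$
Since $P_0/n_2\le1/\lambda_2$, this proves (20). Moreover, $\tau_2+\chi\ge\max(1,\tau_2)$. Together with Lemma 5, this shows that
$$n_2,\ P_0,\ m_2,\ \Delta=O\Big(\frac\theta{1+\tau_2}\Big),\qquad n_2\tau_2^2=\mu_1\theta\tau_2+O(\theta).\tag{22}$$
The formula for $\mathrm E[W_2]$ follows from (16) and (22).

Next, $d_2=\gamma\tau_2/(\mu_1\mu_2)+O(1)$ and $\mathrm{Var}(\xi_2)=O(1+\tau_2)$. Hence $\mathrm E[\xi_2^2]=\gamma^2\tau_2^2/(\mu_1\mu_2)^2+O(1+\tau_2)$. Inserting this and (22) in (12) gives
$$\frac{2q_1\theta\,m_1}{\mu_1\mu_2}=\frac{\gamma\,\mathrm E[\xi_1^2]}{q_1}+\frac{\theta\gamma^2\tau_2}{\mu_1\mu_2^2}+O(\theta).$$
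Multiplying by $c_1\mu_2/(2\lambda_1\theta)$, we obtain
$$\frac{\tau_1m_1}{\lambda_1\mu_1}=\frac{1-\theta}\theta\cdot\frac{\mu_1\mu_2\,\mathrm E[\xi_1^2]}{2\lambda_1q_1}+\frac{(1-\theta)\gamma\tau_2}{2\lambda_1\mu_2}+O(1).$$
The function $\mathrm E[\xi_1^2]/q_1$ is smooth in $\tau_1\in[0,\tau^*]$. Also, $\tau^*-\tau_1=O(\theta)$ because $d\theta/d\tau_1\le-\gamma/\mu_1$. The first term on the right is therefore $v/\theta+O(1)$. The remaining terms of (16) contribute $\theta\tau_2/2+O(1)$. Since $\lambda_1\mu_2-\gamma=\lambda_2\mu_1$, the sum is the stated formula for $\mathrm E[W_1]$. ■

**Theorem 5 (Optimal Trade-off under Asymmetrical Traffic):** *For fixed buffering and $\lambda_1>\lambda_2$, the following hold.*

1) *As $\varepsilon\to0$, with $M=\ln(1/\varepsilon)$,*
$$\Lambda W^*(\varepsilon)=\frac{\gamma}{2\lambda_1\mu_2}M+2\sqrt{\frac{\lambda_2\mu_1v}{\mu_2}M}+O(\ln M).\tag{23}$$

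2) *Every family of feasible pairs with $\overline W\sim W^*(\varepsilon)$ satisfies $\tau_1\to\tau^*$.*

3) *If $\tau_1=0$ is imposed, the infimum of $\overline W$ over feasible pairs is asymptotic to $(1+2\lambda_2\mu_1/\gamma)\,W^*(\varepsilon)$.*

4) *Fix $\tau_1\in(0,\tau^*)$. For all sufficiently large $\tau_2$, each of $\beta$, $\mathrm E[W_1]$, and $\mathrm E[W_2]$ is strictly smaller at $(\tau_1,\tau_2)$ than at $(0,\tau_2)$.*

*Proof:* By (21),
$$\Lambda\overline W=\frac{\gamma}{2\mu_2}\tau_2+\frac{\lambda_2\mu_1}{\mu_2}\theta\tau_2+\frac{\lambda_1v}\theta+O(1).\tag{24}$$
By (20), $\tau_2=M/\lambda_1$ is feasible for every $\theta\in(0,1]$. For small $\varepsilon$, we can choose $\theta$ so that the second and third terms of (24) are equal. This gives the upper bound in (23).

Conversely, consider a feasible pair with $\overline W=O(M)$. By (24), $\tau_2=O(M)$ and $1/\theta=O(M)$. Then (20) gives $e^{-\lambda_1\tau_2}=O(M^2\varepsilon)$, so
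$$\tau_2\ge M/\lambda_1-O(\ln M).\tag{25}$$
The second and third terms of (24) sum to at least $2(\lambda_1\lambda_2\mu_1v\tau_2/\mu_2)^{1/2}$. With (25), this proves the lower bound in (23).

For such pairs, (24) and (25) also give
$$\Lambda\overline W\ge\frac{\gamma+2\theta\lambda_2\mu_1}{2\lambda_1\mu_2}M-O(\ln M).$$
Thus $\overline W\sim W^*(\varepsilon)$ forces $\theta\to0$, which proves 2). If $\tau_1=0$, then $\theta=1$, and $\tau_2=M/\lambda_1$ attains the last bound up to $O(\ln M)$. This proves 3).

Finally, fix $\theta<1$ and let $\tau_2\to\infty$. By (20), the ratio of $\Delta$ to its value at $\tau_1=0$ tends to $\theta$. Both coefficients of $\tau_2$ in (21) are strictly increasing in $\theta$. This proves 4). ■

The reason is that the quieter node starts a long buffering period only when the busier node is empty. Buffering at the busier node makes this rarer, and both nodes benefit. For the rates $0.5$ and $0.2$ used in [1, Section V-D], $\tau^*\approx1.29$ and the factor in 3) is $5/3$. That factor is unbounded as $\lambda_2\uparrow\lambda_1$.

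Theorem 1 thus confirms the warning in [1] against a long buffering time at the busier node. Theorem 5 shows that omitting it altogether is suboptimal when the occupancy target is tight. The theorem makes no claim about loose targets.

## VI. Conclusion

We determined the stability region, band occupancy, and waiting time distributions of a two-node full-duplex link with buffering, Poisson arrivals, and a common deterministic packet length. For fixed buffering times and a vanishing excess occupancy $\varepsilon$, the least mean waiting time is asymptotic to $1/(4\varepsilon)$ under symmetrical traffic and is logarithmic in $1/\varepsilon$ under asymmetrical traffic. Equal buffering times are asymptotically optimal in the first case. In the second, the busier node should buffer for almost as long as stability permits.

## Appendix A
## Proof of Lemma 5

We first bound $g_2$. The event $\xi_1=-n$, for $n\ge1$, requires the sum of the $b_1\vee1$ copies of $\Theta_2$ to be at least $n$. The variable $b_1$ is Poisson with mean at most $\lambda_2\tau^*$. Hence (4) gives
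$$\mathrm P(\xi_1=-n)\le \mathrm E\big[(b_1\vee1)\lambda_2^{1-(b_1\vee1)}\big]\sum_{n'\ge n}p_2(n')=O(p_2(n)).$$
The event $a_1=b_1=0$ gives the reverse estimate $\mathrm P(\xi_1=-n)\ge e^{-\Lambda\tau^*}p_2(n)$. Using (4) again, we find, uniformly in $k,l\ge1$,
$$\mathrm P(\xi_1=-l-k)=O(\alpha_2^k)\,\mathrm P(\xi_1=-l).$$
The definition of $g_2$ and (10) now imply
$$g_2(k)=O(\alpha_2^kP_0).\tag{26}$$

Next, $\psi_2(1)=0$ and $\psi_2'(1)=\lambda_1/\mu_1-\lambda_2/\mu_2>0$. We can therefore fix $z\in(1,1/\alpha_2)$, depending only on the rates, with $\psi_2(z)>0$. By (5),
$$0<\phi_2(z)<e^{-\tau_2\psi_2(z)}\le1.$$
As a function of $\tau_2\ge0$, $\phi_2(z)$ is continuous and tends to zero at infinity. Its supremum $\zeta$ is thus less than 1.

Let $S_n$ be a sum of $n$ independent copies of $\xi_2$. Iterating (9) and dropping the requirement that intermediate positions be positive gives
$$w_2(k)\le\sum_{n=0}^{N-1}\sum_{l\ge1}g_2(l)\,\mathrm P(l+S_n=k)+\sum_{l\ge1}w_2(l)\,\mathrm P(l+S_N=k).$$
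Since $d_2>0$, we have $S_N\to-\infty$ almost surely. The last sum therefore tends to zero by dominated convergence. Letting $N\to\infty$, multiplying by $z^k$, and summing, we obtain from (26)
$$\sum_{k\ge1}w_2(k)z^k\le\frac1{1-\zeta}\sum_{l\ge1}g_2(l)z^l=O(P_0).$$
Since $k=O(z^k)$, we conclude that $m_2=\mu_2\sum_kk\,w_2(k)=O(P_0)$. ■

## References

[1] M. Kobayashi, S. Saruwatari, and T. Watanabe, "Buffering time strategies for wireless full-duplex systems under Poisson traffic," arXiv:1611.04419, 2016. All comparisons and statement numbers refer to this version.

[2] J. P. C. Blanc, "Asymptotic analysis of a queueing system with a two-dimensional state space," *J. Appl. Probab.*, vol. 21, pp. 870–886, 1984.

[3] G. Fayolle and R. Iasnogorodski, "Two coupled processors: the reduction to a Riemann–Hilbert problem," *Z. Wahrsch. Verw. Gebiete*, vol. 47, pp. 325–351, 1979.

[4] J. W. Cohen and O. J. Boxma, *Boundary Value Problems in Queueing System Analysis*. North-Holland, 1983.

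[5] O. Boxma and J. Ivanovs, "Two coupled Lévy queues with independent input," arXiv:1306.2229, 2013.

[6] J. H. B. Kemperman, "The oscillating random walk," *Stochastic Process. Appl.*, vol. 2, pp. 1–29, 1974.

[7] A. A. Borovkov, "A limit distribution for an oscillating random walk," *Theory Probab. Appl.*, vol. 25, pp. 649–657, 1981.

[8] Y.-P. Hsu, N. Abedini, N. Gautam, A. Sprintson, and S. Shakkottai, "Opportunities for network coding: To wait or not to wait," arXiv:1105.4143, 2011.

[9] F. Aurzada, S. Beck, and M. Scheutzow, "Wait-and-see strategies in polling models," arXiv:1005.5283, 2010.

[10] F. A. Haight and M. A. Breuer, "The Borel–Tanner distribution," *Biometrika*, vol. 47, pp. 143–150, 1960.

[11] R. W. Wolff, "Poisson arrivals see time averages," *Oper. Res.*, vol. 30, pp. 223–231, 1982.

[12] R. Haji and G. F. Newell, "A relation between stationary queue and waiting time distributions," *J. Appl. Probab.*, vol. 8, pp. 617–620, 1971.
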